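# Optimal latent variables for two classes of long-range Ising distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising distribution can be generated by drawing a hidden Hubbard–Stratonovich field, and then drawing the spins independently given this field. The field depends on an arbitrary choice of self-couplings. This article asks how far the construction can be improved when *any* latent variable is allowed, and its cost is its mutual information with the spins. The least possible cost is Wyner's common information. For the fully connected antiferromagnet in a uniform field, I compute it exactly at every size, temperature and field strength. The optimal latent field is a random permutation of numbers read from the Lee–Yang zeros. The limiting cost per spin is explicit, and it is shared by a class of homogeneous long-range models, including Kac antiferromagnets with positive definite kernels. In this class, every choice of self-couplings misses the optimum by an amount proportional to the number $N$ of spins. For positive semidefinite couplings with bounded norm and small diagonal, by contrast, the Hubbard–Stratonovich field is optimal up to an explicit spectral error. In particular, it is asymptotically optimal at every fixed temperature in Hopfield models with $o(N)$ patterns, bounded norm and bounded fields.

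## I. Introduction

The Ising distribution is a standard model of correlated binary data, from neural recordings [1] to machine learning [2]. It assigns to the spins $s\in\{-1,1\}^N$ the probability

$$
P(s)=\frac1Z\exp\Big(\sum_i h_is_i+\frac12\sum_{i,j}J_{ij}s_is_j\Big),\tag{1}
$$

where $J$ is symmetric. The *self-couplings* $J_{ii}$ have no effect on $P$.

When they are chosen so that $J\succeq0$, the Hubbard–Stratonovich transform provides a field $r\in\mathbb R^N$ given which the spins are independent. This representation underlies functional inequalities [3] and sampling algorithms [4]. Wohrer [5] studied $r$ as a latent variable. He observed that large self-couplings make it useless, because it then merely encodes $s$. He proposed to minimize $\operatorname{Tr}J$, and left the best choice open.

The extent to which a latent variable $W$ encodes the spins is measured by the mutual information $I(s;W)$. This criterion also applies to latent variables that are not built from Gaussians, so it allows a wider question: how much better than $r$ can *any* latent variable be?

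The infimum of $I(s;W)$ is Wyner's common information [6], extended to $N$ variables by Liu, Xu and Chen [7]. It is the least rate of shared randomness with which $N$ separate processors, one per spin, can simulate a stream of samples. It is NP-hard to compute in general [8], and exact values are rare [9]. They include certain pairs of discrete variables [6,10], Gaussian examples [9], and independent noisy copies of one fair bit [7]. For weakly dependent pairs there is a local theory [11].

For many spins, the closest results that I know are those of Austin [12] and Eldan [13]. They decompose a measure, at controlled information cost, into components that are *approximately* product measures. The standard lower bound for exact products is the dual total correlation [12]. It is not sharp in either class studied here, and in the first class it has the wrong order of magnitude.

I first derive a bound that holds for every latent variable of every binary distribution (Section II). For the fully connected antiferromagnet this bound is attained. For a wider class of repulsive models it is attained asymptotically, and no Hubbard–Stratonovich field comes close to it (Section III). A second bound shows that this field cannot be improved to leading order for positive semidefinite couplings such as those of the Hopfield model at small load (Section IV). None of these results is a weak coupling expansion. The two longer proofs are in the appendices.

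## II. The cost of a latent variable

A *latent variable* for $P$ is a random variable $W$, defined jointly with $s\sim P$, given which the spins are independent. Write $m_i=\mathrm E(s_i|W)$. Let $H$ denote entropy in nats, and let

$$
S(m)=-\tfrac{1+m}2\ln\tfrac{1+m}2-\tfrac{1-m}2\ln\tfrac{1-m}2
$$

be the entropy of a spin with mean $m$. Then $H(s|W)=\sum_i\mathrm E\,S(m_i)$, and the common information is

$$
\mathcal C=\inf_W I(s;W)=H(s)-\sup_W H(s|W).
$$

I write $\mathrm{kl}(m\|t)$ for the Kullback–Leibler divergence between spins with means $m$ and $t$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The matrix $J^\circ$ is $J$ with its diagonal set to zero. The *instantaneous fields* and the corresponding means are

$$
\theta_i=h_i+(J^\circ s)_i,\qquad t_i=\tanh\theta_i=\mathrm E(s_i|s_{\setminus i}).
$$

### The Gaussian latent field

Suppose that $J\succeq0$, and let $g$ be a standard normal vector independent of $s$. Set

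$$
z=J^{1/2}s+g,\qquad r=h+J^{1/2}z.\tag{2}
$$

The joint density of $(s,z)$ is proportional to $\exp(r^\top s-|z|^2/2)$. Hence $r$ is a latent variable, with $m_i=\tanh r_i$, and $I(s;r)=I(s;z)$. This is the field of Ref. [5], with singular $J$ allowed. I call it the *Gaussian latent field*, since its law given $s$ is $\mathcal N(h+Js,J)$.

### A bound for all latent variables

Let $M=\sum_is_i$ be the total magnetization.

**Theorem 1.** *For any distribution on $\{-1,1\}^N$ and any latent variable $W$,*

$$
H(s|W)\le\int_0^\infty\ln\big(\mathrm Ee^{\lambda M}\;\mathrm Ee^{-\lambda M}\big)\,\frac{d\lambda}{2\sinh^2\lambda}.\tag{3}
$$

*Equality holds if and only if $W$ is independent of $M$. In particular, a latent variable that is independent of $M$ attains $\mathcal C$.*

*Proof.* For $m\in[-1,1]$,

$$
S(m)=\int_0^\infty\ln\big(1+(1-m^2)\sinh^2\lambda\big)\,\frac{d\lambda}{2\sinh^2\lambda}.\tag{4}
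$$

Indeed, the substitution $x=\tanh\lambda$ turns the integral into

$$
\int_0^1\ln\frac{1-m^2x^2}{1-x^2}\,\frac{dx}{2x^2}=\sum_{k\ge1}\frac{1-m^{2k}}{2k(2k-1)},
$$

which is the Taylor series of $S$.

By conditional independence, $\mathrm E(e^{\pm\lambda M}|W)=\prod_i(\cosh\lambda\pm m_i\sinh\lambda)$. Jensen's inequality therefore gives

$$
\begin{aligned}
\sum_i\mathrm E\ln\big(1+(1-m_i^2)\sinh^2\lambda\big)
&=\mathrm E\ln \mathrm E(e^{\lambda M}|W)+\mathrm E\ln\mathrm E(e^{-\lambda M}|W)\\
&\le\ln\big(\mathrm Ee^{\lambda M}\;\mathrm Ee^{-\lambda M}\big).
\end{aligned}\tag{5}
$$

Integrating with (4) proves (3), whose right side is finite.

If $W$ is independent of $M$, then (5) is an equality. Conversely, equality in (3) forces $\mathrm E(e^{\lambda M}|W)$ to be almost surely constant for almost every $\lambda$. Any $N+1$ such values of $\lambda$ determine the conditional law of $M$, which is thus constant too. ∎

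Equation (4) is a variant of known integral formulas for entropy in terms of symmetric polynomials. See Jozsa and Mitchison [14], who also study the resulting concavity.

## III. Repulsive couplings

### The Lee–Yang latent field

Consider the fully connected antiferromagnet,

$$
h_i=h,\qquad J_{ij}=-\beta/N\quad(i\ne j),\qquad\beta>0.\tag{6}
$$

Write $Z(u)$ for the partition function with uniform field $u$ and couplings $J^\circ$.

**Theorem 2.** *For every $N$, $\beta>0$ and $h\in\mathbb R$, there are real numbers $\rho_1,\dots,\rho_N$ such that*

$$
\frac{Z(h+\lambda)}{Z(h)}=\prod_{j=1}^N\frac{\cosh(\lambda+\rho_j)}{\cosh\rho_j},\tag{7}
$$

*and the common information of model (6) is*

$$
\mathcal C=H(s)-\sum_{j=1}^NS(\tanh\rho_j).\tag{8}
$$

*It is attained by assigning the fields $\rho_j$ to the sites in uniformly random order, and then drawing the spins independently. A latent variable is optimal if and only if $(m_1,\dots,m_N)$ is almost surely a permutation of $(\tanh\rho_1,\dots,\tanh\rho_N)$.*

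The points $h-\rho_j+\mathrm i\pi/2$ are the Lee–Yang zeros [15] of the model.

*Proof.* The number $n_+=(M+N)/2$ of positive spins satisfies

$$
P(n_+=k)\propto\binom Nk e^{2(h+\beta)k}\,e^{-2\beta k^2/N}.
$$

Its generating polynomial has only negative real zeros, by a classical argument of Laguerre (see Ref. [16]) which I recall.

Let $f$ have degree $N$, positive coefficients and $N$ negative zeros, and let $|\alpha|>N$. Apply Rolle's theorem, with multiplicities, to $|x|^\alpha f(x)$ on $x<0$. It shows that $f+xf'/\alpha$ has at least $N-1$ real zeros, hence $N$. Its coefficients are those of $f$ multiplied by $1+k/\alpha>0$, so these zeros are negative.

Start from $(1+e^{2(h+\beta)}x)^N$. Apply this operation $n$ times with $\alpha$ and $n$ times with $-\alpha$, where $\alpha^2=nN/(2\beta)$. The $k$-th coefficient is multiplied by $(1-k^2/\alpha^2)^n$, which tends to $e^{-2\beta k^2/N}$ as $n\to\infty$. The limit polynomial has real zeros by continuity, and they are negative because its coefficients are positive.

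Write these zeros as $-e^{-2\rho_j}$. The factorization says that $M$ has the law of a sum of independent spins with means $\tanh\rho_j$, which is (7).

Now assign the $\rho_j$ by a uniform permutation $W$. The resulting spins are exchangeable and their sum has the correct law, so their distribution is $P$. The conditional law of $M$ does not depend on $W$, and Theorem 1 gives (8).

Any other latent variable is optimal exactly when it is also independent of $M$. This means that $\prod_i(\cosh\lambda+m_i\sinh\lambda)$ almost surely equals (7) for all $\lambda$. Uniqueness of factorization gives the last claim. ∎

For $N=2$ and $h=0$, equation (8) is Wyner's formula for a symmetric pair of bits [6]. The construction and its optimality extend, with the same proof, to every exchangeable distribution whose magnetization is distributed as a sum of $N$ independent spins.

### Large systems

Let $t_*$ solve $\operatorname{artanh}t_*+\beta t_*=h$, and define

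$$
\Phi(\beta,h)=S(t_*)+\frac12\int_{-1}^1\ln\Big(1-e^{-2|\operatorname{artanh}x+\beta x-h|}\Big)\,dx.\tag{9}
$$

At zero field, using $\int_0^1\ln\frac{2x}{1+x}\,dx=-\ln2$, this becomes

$$
\Phi(\beta,0)=\int_0^1\ln\Big(\cosh\beta x+\frac{\sinh\beta x}{x}\Big)\,dx-\frac\beta2.\tag{10}
$$

This is the limiting cost per spin in (8). It also governs models that are not exchangeable.

**Theorem 3.** *Fix $\beta>0$ and $h\in\mathbb R$. Consider Ising distributions with uniform field $h$ and $N\to\infty$. Suppose that the sites can be partitioned into $o(N)$ classes, and that there is a symmetric matrix $K$, with $K_{ij}$ depending only on the classes of $i$ and $j$, such that*

$$
\|J^\circ-K\|\to0,\qquad K\mathbf 1=-\beta\mathbf 1,\qquad-\beta \mathbf I\preceq K\preceq \mathbf I.\tag{11}
$$

*Then:*

*(a) $\mathcal C/N\to\Phi(\beta,h)$.*

*(b) There is $c(\beta,h)>0$ such that, for every choice of self-couplings with $J\succeq0$, the Gaussian latent field satisfies*

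$$
\liminf_{N\to\infty} I(s;r)/N\ge\Phi(\beta,h)+c(\beta,h).
$$

The proof is in Appendix A. In (b), the self-couplings may depend on the site and on $N$, and they need not be bounded.

Model (6) satisfies (11) with a single class. In the two further examples below, $K$ is the average of $J^\circ$ over pairs of classes.

*Kac antiferromagnets, at any temperature.* On a discrete torus of fixed dimension, take $J^\circ_{ij}$ proportional to $-w((i-j)/\ell)$, with row sums $-\beta$. Here $w\not\equiv0$ is nonnegative, continuous, compactly supported and positive definite. The range $\ell$ tends to infinity more slowly than the side of the torus. Take as classes boxes with sides of order $\sqrt\ell$. By uniform continuity, the absolute row sums of $J^\circ-K$ tend to zero. The spectrum of $J^\circ$, and hence of $K$, lies in $[-\beta,o(1)]$.

*Bipartite graphs, for $\beta\le1$.* Put the coupling $-\beta/k$ on each edge of a $k$-regular bipartite graph whose adjacency eigenvalues, apart from the two extreme ones, are $o(k)$. The classes are the two sides. At $h=0$, flipping one side turns the model into a ferromagnet without changing any of the costs. So (10) also applies to the ferromagnet on a balanced complete bipartite graph, up to and including its critical point.

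### Comparison with the minimum trace rule

In model (6), $J\succeq0$ implies $\mathbf 1^\top J\mathbf 1\ge0$, and so $\operatorname{Tr}J\ge\beta(N-1)$. Equality requires $J\mathbf 1=0$. The rule of Ref. [5] therefore selects $J_{ii}=\beta(1-1/N)$.

At $h=0$, the entropy per spin left after conditioning on $r$ then tends to $\mathrm E\,S(\tanh(\beta+\sqrt\beta g))$, with $g$ standard normal. Since $S(m)\le\sqrt{1-m^2}\,\ln2$, this is at most $e^{-\beta/2}\ln2$. For the Lee–Yang field, rescaling $x$ by $\beta$ in (9) gives instead

$$
\ln2-\Phi(\beta,0)\sim\frac{\pi^2}{12\beta}\qquad(\beta\to\infty).
$$

At low temperature, the minimum trace field thus leaves exponentially little randomness to the spins, although an amount of order $1/\beta$ is possible. At $\beta=1$, numerical integration gives costs of about $0.337$ nats per spin for this field and $0.299$ for the optimum.

## IV. Positive semidefinite couplings

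The matrices of Section III need self-couplings of order one to become positive semidefinite. I now turn to matrices for which small self-couplings suffice.

The *dual total correlation* is $\mathrm{DTC}=H(s)-\sum_iH(s_i|s_{\setminus i})$, which is nonnegative. Every latent variable satisfies $H(s_i|W)=H(s_i|W,s_{\setminus i})$, and hence

$$
I(s;W)=\mathrm{DTC}+\sum_iI(s_i;W|s_{\setminus i})=\mathrm{DTC}+\sum_i\mathrm E\,\mathrm{kl}(m_i\|t_i).\tag{12}
$$

The known bound $\mathcal C\ge\mathrm{DTC}$ drops the last sum. The next theorem evaluates its infimum.

**Theorem 4.** *Let $J\succeq0$ have eigenvalues $\mu_1,\dots,\mu_N\le L$ and diagonal entries at most $d\in(0,1]$. Let $h\in\mathbb R^N$ be arbitrary. Set*

$$
U=\mathrm{DTC}+\frac12\sum_iJ_{ii}\,\mathrm E(1-t_i^2),\qquad\Delta=\sum_k\min(\mu_k,d^{1/8}).
$$

*Then, with a constant $c_L$ depending only on $L$,*

$$
U-c_L\Delta\le\mathcal C\le I(s;r)\le U.\tag{13}
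$$

*If moreover $h=0$ and $L<1$, then $\big|\mathcal C+\frac12\ln\det(\mathbf I-J)\big|\le c_L\Delta$.*

The proof is in Appendix B. The norm bound $L$ in (13) can be arbitrarily large, so critical points and ordered phases are included.

### The Curie–Weiss and Hopfield models

For the fully connected ferromagnet, take $J_{ij}=\beta/N$ for all $i,j$. This diagonal has minimum trace, because $J\succeq0$ requires $J_{ii}+J_{jj}\ge2\beta/N$ for $i\ne j$. The matrix has rank one, so

$$
0\le I(s;r)-\mathcal C=O_\beta(N^{-1/8}),
$$

uniformly in the external fields.

For the Hopfield model [17], take $J=(\beta/N)\sum_{\nu=1}^p\xi^\nu\xi^{\nu\top}$, with patterns $\xi^\nu\in\{-1,1\}^N$. Fix $\beta>0$, and suppose that $1\le p=o(N)$, $\|J\|\le L$ and $|h_i|\le h_0$. Then $d=\beta p/N$, and $\Delta\le pd^{1/8}=o(p)$.

On the other hand, $\sum_i\theta_i^2\le(h_0+L)^2N$ for every configuration. At least half of the sites therefore have $|\theta_i|\le2(h_0+L)$, and $U$ is at least a constant times $p$. It follows that

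$$
I(s;r)/\mathcal C\to1.
$$

For independent uniform patterns, the nonzero eigenvalues of $J$ tend to $\beta$ uniformly, in probability. So the norm condition holds with high probability. If also $h=0$ and $\beta<1$, then $\mathcal C/p\to-\frac12\ln(1-\beta)$ in probability.

## V. Discussion

For two classes of long-range models, these results determine how far the latent field of Ref. [5] can be improved in information cost. In the Hopfield model at vanishing load, with bounded norm and fields, no latent variable does better to leading order. In the repulsive class, an extensive improvement is possible and its exact size is known, but no tuning of the self-couplings reaches it.

The distinction comes from the spectrum of the couplings rather than their signs. At $h=0$ and $\beta<1$, the ferromagnet on the complete graph has common information $-\frac12\ln(1-\beta)+o(1)$. On the balanced complete bipartite graph, it has common information $N\Phi(\beta,0)+o(N)$.

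The criterion used here concerns exact representations. It differs from the closeness of $r$ to a normal vector, which was the aim of Ref. [5]. The exponent $1/8$ in Theorem 4 has not been optimized. Finally, Theorem 1 applies to short-range lattices and to spin glasses, but I do not claim that it is sharp for them.

## Appendix A: Large repulsive systems

This appendix proves Theorem 3. Let $q=o(N)$ be the number of classes, and let $n_1,\dots,n_q$ be their sizes. Let $\Pi$ be the orthogonal projection that averages a vector over each class, so that $K=\Pi K\Pi$. Set $\varepsilon=\|J^\circ-K\|$ and $\theta_*=\operatorname{artanh}t_*=h-\beta t_*$.

### Free energy

Define

$$
\varphi(u)=\max_{|x|\le1}\big[ux-\beta x^2/2+S(x)\big].
$$

The maximizer $t=\varphi'(u)$ solves $\operatorname{artanh}t+\beta t=u$.

The vector $x=\Pi s$ takes $\prod_c(n_c+1)\le(1+N/q)^q=e^{o(N)}$ values. By the usual bounds on binomial coefficients, each value comes from $\exp(\sum_iS(x_i)+o(N))$ configurations, uniformly in $x$. Its contribution to $Z(u)$ is thus $\exp(\Psi(x)+o(N))$, where

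$$
\begin{aligned}
\Psi(x)&=\sum_i\big[ux_i+S(x_i)\big]+\tfrac12x^\top Kx\\
&=N\varphi(u)-\sum_i\mathrm{kl}(x_i\|t)+\tfrac12(x-t\mathbf 1)^\top K(x-t\mathbf 1).
\end{aligned}
$$

The second line uses $K\mathbf 1=-\beta\mathbf 1$. Since $K\preceq\mathbf I$,

$$
\Psi(x)\le N\varphi(u)-\sum_i\big[\mathrm{kl}(x_i\|t)-\tfrac12(x_i-t)^2\big].
$$

The bracket is continuous in $x_i\in[-1,1]$. It is positive for $x_i\ne t$, since it vanishes with its derivative at $t$ and has second derivative $x_i^2/(1-x_i^2)$. Conversely, choosing $x_i$ within $2/n_c$ of $t$ on each class $c$ gives $\Psi(x)=N\varphi(u)-o(N)$. Therefore

$$
\tfrac1N\ln Z(u)\to\varphi(u)\quad\text{for every }u,\qquad\mathrm E|\Pi s-t_*\mathbf 1|^2=o(N).\tag{A1}
$$

Using $\theta=h\mathbf 1+J^\circ s$ and $H(s)=\ln Z(h)-\mathrm E[hM+\frac12s^\top J^\circ s]$, we deduce

$$
\sum_i\mathrm E|\theta_i-\theta_*|=o(N),\qquad H(s)=NS(t_*)+o(N).\tag{A2}
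$$

In particular, $\mathrm{DTC}=H(s)-\sum_i\mathrm E\,S(t_i)=o(N)$ in this class.

### Lower bound on the cost

Take any sequence of latent variables, and set

$$
\Lambda_N(\lambda)=\frac1{2N}\sum_i\mathrm E\ln\big(1+(1-m_i^2)\sinh^2\lambda\big),
$$

$$
\Lambda(\lambda)=\frac{\varphi(h+\lambda)+\varphi(h-\lambda)}2-\varphi(h).
$$

By (5) and (A1), $\limsup\Lambda_N\le\Lambda$ pointwise. Also $0\le\Lambda_N\le\ln\cosh\lambda$, which is integrable against $d\lambda/\sinh^2\lambda$. Equation (4) and Fatou's lemma give

$$
\limsup\frac{H(s|W)}N\le\int_0^\infty\frac{\limsup\Lambda_N(\lambda)}{\sinh^2\lambda}\,d\lambda\le\int_0^\infty\frac{\Lambda(\lambda)}{\sinh^2\lambda}\,d\lambda=:\mathcal E.\tag{A3}
$$

The second derivative of $-\ln(1-e^{-2\lambda})$ is $1/\sinh^2\lambda$, and $\Lambda(0)=\Lambda'(0)=0$. Two integrations by parts, followed by the substitution $x=\varphi'(u)$, yield

$$
\mathcal E=-\frac12\int_{\mathbb R}\varphi''(u)\ln\big(1-e^{-2|u-h|}\big)\,du=S(t_*)-\Phi(\beta,h).
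$$

With (A2), this proves $\liminf\mathcal C/N\ge\Phi$.

### A latent variable that reaches the bound

First consider model (6), with parameters $(n,\beta',h')\to(\infty,\beta,h)$. Its free energy per spin is Lipschitz in $\beta'$ and in the field, so the limit in (A1) still holds. The Lee–Yang field gives equality in (5). By dominated convergence,

$$
\text{its conditional entropy per spin tends to }\mathcal E.\tag{A4}
$$

I now reduce the general model exactly to models of this form, in three steps.

*Step 1: separate the classes.* Let $G=J^\circ+\varepsilon\mathbf I+\beta\Pi$. Then $G\succeq K+\beta\Pi\succeq0$, and $\operatorname{Tr}G=\varepsilon N+\beta q=o(N)$. Reveal the vector $v=Gs+G^{1/2}g$. As in (2),

$$
P(s|v)\propto\exp\Big(\sum_i(h+v_i)s_i-\sum_c\frac{\beta M_c^2}{2n_c}\Big),
$$

where $M_c$ is the magnetization of class $c$. Since $(K+\beta\Pi)\mathbf 1=0$,

$$
|Gs|\le(1+\beta)\,|\Pi s-t_*\mathbf 1|+2\varepsilon\sqrt N.
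$$

Hence $\mathrm E|v|^2=o(N)$, by (A1).

*Step 2: equalize the fields.* Given $(s,v)$, mark each site independently with probability

$$
1-e^{-|v_i|-v_is_i}\le2|v_i|.
$$

Reveal the marked set $B$ and the spins $s_B$. Then $\mathrm E|B|=o(N)$. At an unmarked site, the likelihood factor $e^{-v_is_i}$ cancels the field $v_i$.

Given $(v,B,s_B)$, the classes are therefore independent. If class $c$ has $b_c$ marked sites, its unmarked spins follow model (6), with parameters

$$
n=n_c-b_c,\qquad|\beta'-\beta|\le\beta b_c/n_c,\qquad|h'-h|\le\beta b_c/n_c.
$$

*Step 3: apply Theorem 2.* Append the Lee–Yang variable of the unmarked spins of each class. Given everything revealed, all spins are now independent. This defines a latent variable $W$.

Fix $\eta>0$. By (A4), there are $n_0$ and $\eta'>0$ such that any class with $n_c\ge n_0$ and $b_c\le\eta'n_c$ retains conditional entropy at least $n_c(\mathcal E-\eta)$. The other classes contain at most $n_0q+|B|/\eta'$ sites, which is $o(N)$ in expectation. Hence $\liminf H(s|W)/N\ge\mathcal E$, and part (a) follows.

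### The gap for Gaussian fields

Write $D_i=J_{ii}\ge0$. By (11), $K\preceq\mathbf I-(1+\beta)\mathbf 1\mathbf 1^\top/N$. So $J\succeq0$ implies

$$
\operatorname{diag}(1+\varepsilon+D_i)\succeq(1+\beta)\mathbf 1\mathbf 1^\top/N.
$$

Testing on the vector with entries $1/(1+\varepsilon+D_i)$ shows that the average of these entries is at most $1/(1+\beta)$. Define

$$
\psi(D)=1+2\beta-\frac{(1+\beta)^2}{1+D}=D-\frac{(D-\beta)^2}{1+D}.
$$

This function extends continuously to the compact interval $[0,\infty]$. The preceding bound gives

$$
\frac1N\sum_i\psi(D_i)\ge\beta-o(1).\tag{A5}
$$

Next let $F_\lambda(x)=-\frac12\ln(1-\tanh^2\lambda\,\tanh^2x)$. It is 1-Lipschitz in $x$, lies in $[0,\ln\cosh\lambda]$, and increases to $\ln\cosh x$ as $\lambda\to\infty$. For $W=r$,

$$
\Lambda_N(\lambda)=\ln\cosh\lambda-\frac1N\sum_i\mathrm EF_\lambda(r_i).\tag{A6}
$$

Let $\sigma$ be a spin with mean $t_*$, let $g$ be an independent standard normal variable, and put $y=D\sigma+\sqrt Dg$. The function $f_\lambda(D)=\mathrm EF_\lambda(\theta_*+y)$ is continuous on $[0,\infty]$, with $f_\lambda(\infty)=\ln\cosh\lambda$.

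For $0<D<\infty$, the density of $y$ relative to $\mathcal N(0,D)$ is $e^{-D/2}\cosh(\theta_*+y)/\cosh\theta_*$. Therefore

$$
\mathrm E\ln\cosh(\theta_*+y)-\ln\cosh\theta_*=\frac D2+\mathrm{KL}\big(y\,\|\,\mathcal N(0,D)\big)>\frac{1+t_*^2}2\,D.
$$

The inequality holds, and is strict, because $y$ has mean $Dt_*$ and its law is not $\mathcal N(Dt_*,D)$.

Consider the continuous functions

$$
D\mapsto f_\lambda(D)-\ln\cosh\theta_*-\tfrac12(1+t_*^2)\,\psi(D),\qquad D\in[0,\infty].
$$

They increase with $\lambda$, and their limit is positive at every point. For $0<D<\infty$, this follows from the last inequality and $\psi(D)\le D$. At $D=0$ it follows from $\psi(0)=-\beta^2$, and at $D=\infty$ the limit is infinite. By compactness, one of these functions, say with $\lambda=\lambda_0$, is everywhere at least some $c_0>0$. Both $\lambda_0$ and $c_0$ depend only on $(\beta,h)$.

Given $s$, the field $r_i$ has law $\mathcal N(\theta_i+D_is_i,D_i)$. Also $\mathrm Es_i=\mathrm E\tanh\theta_i$. Thus

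$$
|\mathrm EF_{\lambda_0}(r_i)-f_{\lambda_0}(D_i)|\le(1+\lambda_0)\,\mathrm E|\theta_i-\theta_*|.
$$

Combine this with (A2), (A5), (A6) and the monotonicity of $F_\lambda$. For all $\lambda\ge\lambda_0$,

$$
\limsup\Lambda_N(\lambda)\le\ln\cosh\lambda-\ln\cosh\theta_*-\tfrac12\beta(1+t_*^2)-c_0.\tag{A7}
$$

On the other hand, $\varphi(h)=\ln(2\cosh\theta_*)+\beta t_*^2/2$, and $\varphi(u)\ge\ln(2\cosh u)-\beta/2$ for every $u$. Since $\cosh(h+\lambda)\cosh(h-\lambda)\ge\cosh^2\lambda$, the right side of (A7) is at most $\Lambda(\lambda)-c_0$. Inserting this in (A3) gives

$$
\limsup H(s|r)/N\le\mathcal E-c_0(\coth\lambda_0-1),
$$

which proves part (b). ∎

## Appendix B: Optimality of the Gaussian field

This appendix proves Theorem 4. Constants in $O(\cdot)$ depend only on $L$. Set

$$
T=\operatorname{Tr}J,\qquad\gamma=d^{1/8},\qquad a_i=1-t_i^2.
$$

Since $0\preceq J\preceq L\mathbf I$,

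$$
|J_{ij}|\le d,\qquad\sum_jJ_{ij}^2\le LJ_{ii},\qquad\|J^\circ\|\le L,\qquad\gamma T\le\max(1,L)\,\Delta.\tag{B1}
$$

Given $s_{\setminus i}$, the vector $z$ in (2) observes $s_i$ through a scalar Gaussian channel with gain $\sqrt{J_{ii}}$. The input has variance $a_i$. Hence $I(s_i;r|s_{\setminus i})\le\frac12J_{ii}\,\mathrm Ea_i$, and (12) gives $I(s;r)\le U$.

Now let $W$ be any latent variable, and set $\delta_i=m_i-t_i$. To prove (13), it remains to show that

$$
\sum_i\mathrm E\,\mathrm{kl}(m_i\|t_i)\ge\frac12\sum_iJ_{ii}\,\mathrm Ea_i-O(\Delta).\tag{B2}
$$

We may assume that the left side is at most $T/2$. Pinsker's inequality then gives

$$
\mathrm E|\delta|^2\le T.\tag{B3}
$$

The proof shows that the off-diagonal second moments of $\delta$ are nearly prescribed by $J$, and that its linear combinations have light tails. These two facts force the cost (B2).

### Conditioning on a few spins

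Put each site in a set $B$ with probability $\gamma$, independently of everything else, and let $A$ be the complement of $B$. Define

$$
\hat\theta_i=h_i+\gamma^{-1}\sum_{j\in B,\,j\ne i}J_{ij}s_j,\qquad\hat a_i=1-\tanh^2\hat\theta_i.
$$

Averaging over $B$ at fixed $s$ gives

$$
\mathrm E(\hat\theta_i-\theta_i)^2\le Ld/\gamma=L\gamma^7.\tag{B4}
$$

Also $|a_i-\hat a_i|\le|\theta_i-\hat\theta_i|$, because $1-\tanh^2$ is 1-Lipschitz. Conditioning on a random sample of coordinates is a familiar device [12,18].

Write $\mathrm E'$ for expectation given $(B,s_B)$. Set

$$
\eta_i=s_i-t_i,\qquad\zeta_i=s_i-m_i,\qquad b_i=1-m_i^2,
$$

so that $\delta=\eta-\zeta$. Let $\partial_if=\frac12(f|_{s_i=1}-f|_{s_i=-1})$. For $i\in A$ and any function $f$ of the spins,

$$
\mathrm E'[\eta_if]=\mathrm E'[a_i\,\partial_if],\qquad\mathrm E'[\zeta_if]=\mathrm E'[b_i\,\partial_if].\tag{B5}
$$

The first identity follows by conditioning on $s_{\setminus i}$, and the second by conditioning on $(W,s_{\setminus i})$.

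For $j\ne i$, the difference $\partial_it_j$ equals $J_{ij}$ times the average of $1-\tanh^2$ over an interval of length $2|J_{ij}|$ with endpoint $\theta_j$. Hence

$$
|\partial_it_j|\le|J_{ij}|,\qquad|\partial_it_j-J_{ij}a_j|\le J_{ij}^2.\tag{B6}
$$

### Second moments

For distinct $i,j\in A$ we have $\mathrm E'[\zeta_i\zeta_j]=0$ and $\partial_i\eta_j=-\partial_it_j$. Expanding $\delta_i\delta_j$ and using (B5) gives

$$
\mathrm E'[\delta_i\delta_j]=\mathrm E'\big[(b_i-a_i)\,\partial_it_j+(b_j-a_j)\,\partial_jt_i+a_j\,\partial_jt_i\big].
$$

Since $|b_i-a_i|\le2|\delta_i|$, it follows from (B6) that

$$
\big|\mathrm E'[\delta_i\delta_j]-J_{ij}\hat a_i\hat a_j\big|\le|J_{ij}|\;\mathrm E'[e_i+e_j],\tag{B7}
$$

where $e_i=2|\delta_i|+|\theta_i-\hat\theta_i|+d$. By Cauchy–Schwarz, (B3), (B4) and $\sum_iJ_{ii}^2\le dT$,

$$
\sum_iJ_{ii}\,\mathrm Ee_i=O(\gamma^{7/2}T).\tag{B8}
$$

### Fourth moments

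For every $x\in\mathbb R^A$ determined by $(B,s_B)$,

$$
\mathrm E'(x^\top\delta)^4=O(|x|^4).\tag{B9}
$$

To see this, treat $x^\top\zeta$ and $x^\top\eta$ separately. Given $(W,B,s_B)$, the $\zeta_i$ with $i\in A$ are independent, centered and bounded by 2. So $\mathrm E'(x^\top\zeta)^4=O(|x|^4)$.

For $f=x^\top\eta$, I follow Chatterjee's method [19]. We have $\partial_if=x_i-\sum_{j\in A\setminus\{i\}}x_j\,\partial_it_j$. The matrix $(J_{ij}^2)$ has row sums at most $L^2$, so (B1) and (B6) give, at every configuration,

$$
\sum_{i\in A}|x_i|\,|\partial_if|\le(1+L+L^2)\,|x|^2.
$$

Let $f_\pm$ be the values of $f$ at $s_i=\pm1$. Then

$$
|\partial_i(f^3)|\le\tfrac32|\partial_if|\,(f_+^2+f_-^2),\qquad a_i(f_+^2+f_-^2)\le4\,\mathrm E'(f^2|s_{\setminus i}).
$$

Since $\partial_if$ does not depend on $s_i$, equation (B5) yields

$$
\mathrm E'f^4=\sum_{i\in A}x_i\,\mathrm E'[a_i\,\partial_i(f^3)]\le6(1+L+L^2)\,|x|^2\,\mathrm E'f^2.
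$$

As $\mathrm E'f^2\le(\mathrm E'f^4)^{1/2}$, this proves (B9).

### A test field

In this subsection, vectors and matrices are indexed by $A$. Let $J_A$ be the restriction of $J$, and let $\alpha=\operatorname{diag}(\hat a_i)$. Define

$$
\Gamma=J_A^{1/2}\alpha J_A^{1/2},\qquad R=J_A^{1/2}(\gamma\mathbf I+\Gamma)^{-1}J_A^{1/2},\qquad y=R\delta.
$$

The matrix $R$ is determined by $(B,s_B)$. It satisfies $0\preceq R\preceq J_A/\gamma$ and $R\alpha R\preceq R$. The first of these bounds, with (B1) and Cauchy–Schwarz, gives

$$
\sum_jR_{ij}^2\le\frac{LJ_{ii}}{\gamma^2},\qquad\sum_j|R_{ij}J_{ij}|\le\frac{LJ_{ii}}\gamma.\tag{B10}
$$

The variational formula for relative entropy and the bound $|(\ln\cosh)'''|\le1$ give, pointwise,

$$
\mathrm{kl}(m_i\|t_i)\ge y_im_i-\ln\frac{\cosh(\theta_i+y_i)}{\cosh\theta_i}\ge y_i\delta_i-\frac12a_iy_i^2-\frac16|y_i|^3.
$$

By (B9) and (B10), $\mathrm E'y_i^4=O(J_{ii}^2/\gamma^4)$. Using $J_{ii}\le\gamma^8$, (B4) and Hölder's inequality, we obtain

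$$
\mathrm E\sum_{i\in A}|y_i|^3=O(\gamma T),\qquad\mathrm E\sum_{i\in A}|a_i-\hat a_i|\,y_i^2=O(\gamma^{3/2}T).
$$

Sum the pointwise inequality over $A$ and use $R\alpha R\preceq R$. This gives

$$
\sum_i\mathrm E\,\mathrm{kl}(m_i\|t_i)\ge\frac12\,\mathrm E[\delta^\top R\delta]-O(\gamma T).\tag{B11}
$$

Now replace each off-diagonal term $R_{ij}\,\mathrm E'[\delta_i\delta_j]$ by $R_{ij}J_{ij}\hat a_i\hat a_j$. By (B7), (B8) and (B10), the expected total error is $O(\gamma^{5/2}T)$. On the diagonal, $R_{ii}\delta_i^2\ge0$, while $\sum_iR_{ii}J_{ii}\hat a_i^2\le dT/\gamma$. Hence

$$
\mathrm E[\delta^\top R\delta]\ge\mathrm E\operatorname{Tr}(R\alpha J_A\alpha)-O(\gamma T).\tag{B12}
$$

We have $\Gamma\preceq J_A$. By interlacing, the $k$-th largest eigenvalue of $\Gamma$ is thus at most that of $J$. Since $u^2/(\gamma+u)\ge u-\min(u,\gamma)$ for $u\ge0$,

$$
\operatorname{Tr}(R\alpha J_A\alpha)=\operatorname{Tr}\big[\Gamma^2(\gamma\mathbf I+\Gamma)^{-1}\big]\ge\operatorname{Tr}\Gamma-\Delta.
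$$

Finally, each site lies in $A$ with probability $1-\gamma$, so (B4) gives

$$
\mathrm E\operatorname{Tr}\Gamma=\mathrm E\sum_{i\in A}J_{ii}\hat a_i\ge\sum_iJ_{ii}\,\mathrm Ea_i-O(\gamma T).
$$

Together with (B11), (B12) and $\gamma T=O(\Delta)$, this proves (B2), and hence (13).

### The value at high temperature

Let $h=0$ and $L<1$. The vector $z$ in (2) is centered. Its density is $e^{-V}$, where

$$
\nabla^2V=\mathbf I-J+J^{1/2}\operatorname{diag}(\tanh^2r_i)\,J^{1/2}\succeq\mathbf I-J.
$$

The Brascamp–Lieb inequality [20] states that a constant positive definite lower bound on $\nabla^2V$ bounds the covariance by its inverse. So $\operatorname{Cov}(z)\preceq(\mathbf I-J)^{-1}$, and $\mathrm Er_i^2\le d/(1-L)$. The Fisher information matrix of $z$ therefore satisfies

$$
\mathcal F=\mathrm E\,\nabla^2V\preceq\mathbf I-J+\frac d{1-L}\,J.
$$

Now $I(s;r)$ is the differential entropy of $z$ minus that of $g$. The Gaussian maximum entropy bound and the determinant form of Stam's inequality [21] read

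$$
-\tfrac12\ln\det\mathcal F\le I(s;r)\le\tfrac12\ln\det\operatorname{Cov}(z).
$$

It follows that

$$
0\le-\tfrac12\ln\det(\mathbf I-J)-I(s;r)\le\frac{dT}{2(1-L)^2}=O(\Delta).
$$

With (13), this completes the proof of Theorem 4. ∎

## References

[1] E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature **440**, 1007 (2006).

[2] D. H. Ackley, G. E. Hinton and T. J. Sejnowski, Cognitive Science **9**, 147 (1985).

[3] R. Bauerschmidt and T. Bodineau, *A very simple proof of the LSI for high temperature spin systems*, J. Funct. Anal. **276**, 2582 (2019).

[4] F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, arXiv:2202.08907.

[5] A. Wohrer, *Ising distribution as a latent variable model*, arXiv:1803.02598.

[6] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inf. Theory **21**, 163 (1975).

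[7] W. Liu, G. Xu and B. Chen, *The common information of N dependent random variables*, arXiv:1010.3613.

[8] R. Bruno and U. Vaccaro, *Wyner's common information and the common entropy are NP-hard to compute*, arXiv:2610.15402.

[9] L. Yu and V. Y. F. Tan, *Common information, noise stability, and their extensions*, arXiv:2211.01788.

[10] H. S. Witsenhausen, *Values and bounds for the common information of two discrete random variables*, SIAM J. Appl. Math. **31**, 313 (1976).

[11] S.-L. Huang, X. Xu, L. Zheng and G. W. Wornell, *A local characterization for Wyner common information*, Proc. IEEE ISIT (2020).

[12] T. Austin, *Multi-variate correlation and mixtures of product measures*, arXiv:1809.10272.

[13] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, arXiv:1811.11530.

[14] R. Jozsa and G. Mitchison, *Symmetric polynomials in information theory: entropy and subentropy*, J. Math. Phys. **56**, 062201 (2015).

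[15] T. D. Lee and C. N. Yang, Phys. Rev. **87**, 410 (1952).

[16] G. Pólya and I. Schur, J. Reine Angew. Math. **144**, 89 (1914).

[17] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[18] S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, J. Comput. Syst. Sci. **58**, 193 (1999).

[19] S. Chatterjee, *Stein's method for concentration inequalities*, Probab. Theory Relat. Fields **138**, 305 (2007).

[20] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[21] A. Dembo, T. M. Cover and J. A. Thomas, *Information theoretic inequalities*, IEEE Trans. Inf. Theory **37**, 1501 (1991).
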